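# A Short Proof of Consistency and Asymptotic Normality for LAD Estimation in Sinusoidal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof that the global least absolute deviations (LAD) estimator of a sinusoid is strongly consistent and asymptotically normal. Both conclusions come from one uniform law of large numbers, proved by a union bound on a single grid. The argument needs no convexity, smoothing, chaining or separate rate theorem, and the errors need no moments. These are the two theorems of Naik and Kundu (2026), with necessary corrections. The diagonal covariance matrix printed there is incorrect, and three tacit nondegeneracy conditions must be stated. We derive the correct matrix and show that none of the three conditions can be omitted. The proof also covers any fixed number of frequencies.

## 1 Introduction

Recovering a periodic component from noisy measurements is one of the oldest problems of time series analysis. The basic model is

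$$
y_t=A^0\sin(\theta^0t)+B^0\cos(\theta^0t)+\varepsilon_t,\qquad t=1,\dots,n,
$$

with unknown amplitudes $A^0,B^0$, unknown frequency $\theta^0\in(0,\pi)$, and i.i.d. errors. For heavy-tailed errors, a natural estimator minimizes the LAD objective

$$
Q_n(A,B,\theta)=\frac1n\sum_{t=1}^n\bigl|y_t-A\sin(\theta t)-B\cos(\theta t)\bigr|.
$$

The least-squares theory for this model was developed by Walker (1971) and Hannan (1973). The asymptotics of LAD estimation were studied by Kim, Kim and Choi (2000) and by Li and Song (2009). Roy, Mitra and Archak (2023) treat the two-dimensional model, assuming a finite variance and a density with bounded derivative. Naik and Kundu (2026) state strong consistency, and state asymptotic normality for any continuous error density that is positive at its median.

The difficulty is that $Q_n$ is neither smooth nor convex, and it oscillates in $\theta$ on the scale $1/n$. The short convexity proofs for linear LAD regression (Pollard, 1991; Hjort and Pollard, 1993) therefore do not apply directly. The standard alternative proves consistency, then a rate of convergence by peeling and a chaining inequality, and then stochastic equicontinuity of the localized objective (see van der Vaart, 1998, Chapters 5 and 19).

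We replace this machinery by one elementary lemma. Applied to the objective, it gives consistency. Applied to the linearization error divided by $1+\|u\|^2$, where $u$ is the normalized parameter, it controls that error on the *whole* parameter space at once. Completing a square then gives the rate and the limit law together. The only probabilistic results we quote are Markov's inequality, the Borel–Cantelli lemma and Lindeberg's central limit theorem.

The ingredients are classical, and our contribution is their combination into a short, complete proof. Exponential bounds on a grid were used for quantiles by Bahadur (1966). Dividing a remainder by a weight that grows with the local parameter, and then comparing with the minimizer of a quadratic, is the method of Huber (1967) and Pollard (1985). Our pointwise bound on the remainder of the absolute value is the one used by Pollard (1991). The intermediate conclusion $n(\hat\theta_n-\theta^0)\to0$ follows Walker and Hannan. Our step-by-step comparison is with the proof of Naik and Kundu; the other sinusoidal LAD papers are cited for their results only.

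Section 2 proves two lemmas and states the theorems. Section 3 explains the corrections to the statements of Naik and Kundu, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 Background and Main Results

Let $K\subset\mathbb R^2$ be compact, and let $(\hat A_n,\hat B_n,\hat\theta_n)$ be any measurable minimizer of $Q_n$ over $\Theta=K\times[0,\pi]$. We include the endpoints so that the minimum is attained. By continuity, any minimizer over $K\times(0,\pi)$ is also a minimizer over $\Theta$.

Write $F$ for the distribution function of the errors, and put $\rho^2=(A^0)^2+(B^0)^2$. We use two assumptions.

* **(A1)** $(A^0,B^0)\in K$, $\rho>0$, and zero is the unique median: $F(-x)<\frac12<F(x)$ for all $x>0$.
* **(A2)** $(A^0,B^0)$ is interior to $K$, $F(0)=\frac12$, and $F$ has a positive derivative at zero, denoted $f(0)$.

Errors with median zero and a continuous density that is positive at zero satisfy the conditions on $F$ in both. Throughout, $C$ denotes a constant that may change from line to line and does not depend on $n$, $t$ or the running parameter.

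### 2.1 A Uniform Law of Large Numbers

**Lemma 1.** *Fix $d$, and let $V_n\subset\{v\in\mathbb R^d:\|v\|\le Cn\}$. For each $n$, let $Z_{n1},\dots,Z_{nn}$ be independent real random functions on $V_n$, each $Cn^2$-Lipschitz, such that*

$$
|Z_{nt}(v)|\le Cn^{-1/2},\qquad \sum_{t=1}^n\mathbb E Z_{nt}(v)^2\le Cn^{-1/2}\qquad(v\in V_n).
$$

*Then $S_n=\sum_{t}(Z_{nt}-\mathbb EZ_{nt})$ satisfies $\sup_{V_n}|S_n|\to0$ almost surely.*

*Proof.* Take $\lambda=\pm n^{1/4}$, so that $|\lambda Z_{nt}|\le1$ for large $n$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$
\mathbb Ee^{\lambda Z_{nt}(v)}\le\exp\bigl(\lambda\,\mathbb EZ_{nt}(v)+\lambda^2\,\mathbb EZ_{nt}(v)^2\bigr).
$$

Independence gives $\mathbb Ee^{\lambda S_n(v)}\le e^C$, and so $\mathbb P(|S_n(v)|>n^{-1/8})\le2\exp(C-n^{1/8})$.

Choose an $n^{-4}$-net in $V_n$ with $O(n^{5d})$ points. By the union bound and Borel–Cantelli, almost surely $|S_n|\le n^{-1/8}$ on the net for all large $n$. As $S_n$ is $2Cn^3$-Lipschitz, passing from the net to $V_n$ adds at most $2C/n$. ∎

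### 2.2 Rescaling the Sinusoidal Model

We work with the parameter

$$
v=\bigl(A-A^0,\;B-B^0,\;n(\theta-\theta^0)\bigr)^\top .
$$

Let $V_n$ be the image of $\Theta$, and let $\hat v_n$ be the image of the estimator. The fitted signal minus the true signal is

$$
h_t(v)=(A^0+v_1)\sin\!\Bigl(\theta^0t+v_3\frac tn\Bigr)+(B^0+v_2)\cos\!\Bigl(\theta^0t+v_3\frac tn\Bigr)-A^0\sin(\theta^0t)-B^0\cos(\theta^0t),
$$

where we suppress the dependence on $n$. Its gradient at zero is

$$
x_t=\Bigl(\sin(\theta^0t),\;\cos(\theta^0t),\;\frac tn\bigl[A^0\cos(\theta^0t)-B^0\sin(\theta^0t)\bigr]\Bigr)^\top .
$$

Since $K$ is bounded and $t/n\le1$, the function $h_t$ and its first and second derivatives are bounded by $C$ on the convex hull of $V_n$. Hence $h_t$ is $C$-Lipschitz, and on all of $V_n$

$$
|h_t(v)|\le C\min(1,\|v\|),\qquad |h_t(v)-x_t^\top v|\le C\min(\|v\|,\|v\|^2)\le C\|v\|^{3/2}. \tag{1}
$$

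The vector $\hat v_n$ minimizes

$$
L_n(v)=n\bigl[Q_n(A,B,\theta)-Q_n(A^0,B^0,\theta^0)\bigr]=\sum_{t=1}^n\bigl(|\varepsilon_t-h_t(v)|-|\varepsilon_t|\bigr).
$$

The summands are bounded, whatever the tails of $F$. Integrating the derivative of $h\mapsto|\varepsilon_t-h|$ and taking expectations gives

$$
\Phi_n(v):=\mathbb EL_n(v)=\sum_{t=1}^n\phi(h_t(v)),\qquad \phi(h)=\int_0^h\bigl(2F(x)-1\bigr)\,dx. \tag{2}
$$

We need one trigonometric estimate. By the geometric series and summation by parts,

$$
\Bigl|\sum_{t=1}^m(t/n)^ke^{i\omega t}\Bigr|\le\frac1{|\sin(\omega/2)|}\qquad(m\le n,\ k\ge0,\ \omega\notin2\pi\mathbb Z). \tag{3}
$$

Each entry of $x_tx_t^\top$ is a polynomial in $t/n$ plus multiples of $(t/n)^ke^{\pm2i\theta^0t}$. The latter average to zero by (3), so

$$
\frac1n\sum_{t=1}^nx_tx_t^\top\longrightarrow
\Sigma=\begin{pmatrix}1/2&0&-B^0/4\\0&1/2&A^0/4\\-B^0/4&A^0/4&\rho^2/6\end{pmatrix}. \tag{4}
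$$

This limit of Gram matrices has determinant $\rho^2/96$, so it is positive definite when $\rho>0$.

### 2.3 Identifiability of the Frequency

**Lemma 2.** *Let $\rho>0$. If $v_n\in V_n$ and $n^{-1}\sum_t|h_t(v_n)|\to0$, then $v_n\to0$.*

*Proof.* Let $v_n$ correspond to $(A_n,B_n,\theta_n)$. Put $c_n=B_n-iA_n$, $c^0=B^0-iA^0\ne0$ and $w_n=n(\theta_n-\theta^0)$. Then

$$
2h_t(v_n)e^{-i\theta^0t}=c_ne^{iw_nt/n}-c^0+\overline{c_n}\,e^{-i(\theta_n+\theta^0)t}-\overline{c^0}\,e^{-2i\theta^0t}.
$$

Sum over $t\le rn$ and divide by $n$. The left side tends to zero. The last two terms contribute $O(1/n)$ by (3), since $\theta_n+\theta^0$ and $2\theta^0$ lie in $[\theta^0,\theta^0+\pi]\subset(0,2\pi)$. Hence

$$
\frac{c_n}{n}\sum_{t\le rn}e^{iw_nt/n}\longrightarrow c^0r\qquad(0\le r\le1). \tag{5}
$$

By (3), the left side has modulus at most $\pi|c_n|/|w_n|$. Since $c_n$ is bounded, the case $r=1$ shows that $w_n$ is bounded.

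By (5), any limit point $(c,w)$ of $(c_n,w_n)$ satisfies $c\int_0^re^{iw\tau}d\tau=c^0r$ on $[0,1]$. Differentiating gives $ce^{iwr}=c^0$ for all such $r$, so $c=c^0$ and $w=0$. ∎

### 2.4 Consistency of the LAD Estimator

**Theorem 1 (Strong Consistency).** *Under (A1), almost surely,*

$$
\hat A_n\to A^0,\qquad \hat B_n\to B^0,\qquad n(\hat\theta_n-\theta^0)\to0 .
$$

*Proof.* See the Appendix.

### 2.5 Asymptotic Normality of the LAD Estimator

**Theorem 2 (Asymptotic Normality).** *Under (A1) and (A2),*

$$
\begin{pmatrix}\sqrt n(\hat A_n-A^0)\\ \sqrt n(\hat B_n-B^0)\\ n^{3/2}(\hat\theta_n-\theta^0)\end{pmatrix}
\xrightarrow{d}\mathcal N\Bigl(0,\frac{\Sigma^{-1}}{4f(0)^2}\Bigr),
$$

*where*

$$
\Sigma^{-1}=\frac1{\rho^2}\begin{pmatrix}2(A^0)^2+8(B^0)^2&-6A^0B^0&12B^0\\-6A^0B^0&8(A^0)^2+2(B^0)^2&-12A^0\\12B^0&-12A^0&24\end{pmatrix}.
$$

*Proof.* See the Appendix.

### 2.6 Extension to Multiple-Frequency Models

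For a fixed $p$, consider

$$
y_t=\sum_{j=1}^p\bigl(A_j^0\sin(\theta_j^0t)+B_j^0\cos(\theta_j^0t)\bigr)+\varepsilon_t,\qquad0<\theta_1^0<\dots<\theta_p^0<\pi .
$$

Minimize the LAD objective over $(A_j,B_j)\in K$ and $0\le\theta_1\le\dots\le\theta_p\le\pi$. The ordering only fixes the labels, and the fitted frequencies need not be separated.

**Theorem 3 (Multiple Frequencies).** *If every component satisfies (A1), then the conclusion of Theorem 1 holds for each. If every component also satisfies (A2), then the $p$ normalized error vectors converge jointly to independent $\mathcal N\bigl(0,\Sigma_j^{-1}/(4f(0)^2)\bigr)$ vectors, where $\Sigma_j$ is the matrix (4) for component $j$.*

*Proof.* See the Appendix.

## 3 Comparison with the Statements of Naik and Kundu

### 3.1 The Covariance Matrix

Theorem 2 of Naik and Kundu (2026) has $\operatorname{diag}(2,2,6/\rho^2)$ in place of $\Sigma^{-1}$. This results from dropping the off-diagonal entries of (4), which cannot all vanish when $\rho>0$.

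That statement is false as printed. Gaussian errors and a nonzero interior amplitude vector satisfy both their hypotheses and ours, and the limiting variance of the frequency is then four times their value. The matrix $\Sigma^{-1}$ is the familiar one from least squares (Walker, 1971), and the corresponding off-diagonal terms appear in Roy et al. (2023).

### 3.2 The Assumptions

Theorem 1 dispenses with the bounded continuous density and finite mean assumed by Naik and Kundu. Theorem 2 needs a derivative of $F$ only at zero. We do state three conditions that their proofs use but their hypotheses omit. None can simply be deleted.

**Nonzero amplitude.** If $\rho=0$, the law of the data does not depend on $\theta^0$, so the frequency cannot be estimated consistently.

**Unique median.** Let $K$ be the disc of radius 2 about the origin and let $(A^0,B^0)=(1,0)$, so that $|h_t|\le3$. Give the errors a continuous symmetric density supported on $3\le|x|\le4$. All the printed hypotheses of their consistency theorem hold. However, $L_n=-\sum_t\operatorname{sgn}(\varepsilon_t)h_t$, so the estimator maximizes

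$$
\sum_t\operatorname{sgn}(\varepsilon_t)\bigl(A\sin(\theta t)+B\cos(\theta t)\bigr).
$$

This function is linear in $(A,B)$ and is not identically zero. Hence $\hat A_n^2+\hat B_n^2=4$ for every $n$, and consistency fails.

**Interior amplitude.** If $K\subset\{A\ge A^0\}$, then $\sqrt n(\hat A_n-A^0)\ge0$, which excludes a nondegenerate centered normal limit.

### 3.3 The Proofs

Their consistency proof asserts that $L_n/n$ converges uniformly as a function of $(A,B,\theta)$. The limit would then be continuous, which would force $L_n/n\to0$ along $(A^0,B^0,\theta^0+\pi/n)$. The proof of Theorem 1 shows that this does not happen. Lemma 2 removes the need for a limiting objective.

Their normality proof expands the objective at each fixed local parameter and then passes to minimizers. Without convexity, this step needs uniform control of the remainder and tightness of the normalized estimator. Estimate (6) in the Appendix supplies the first and, with Theorem 1, yields the second.

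## 4 Conclusion

Once the frequency is measured in units of $1/n$, the signal has bounded derivatives and the parameter set has polynomial size. A union bound on one grid is then enough for both consistency and asymptotic normality. The sinusoidal form enters only through the bounded derivatives, the Gram limit (4) and Lemma 2. The results concern global minimizers of the LAD objective, and do not address whether a particular algorithm finds one.

## Appendix

**Theorem 1 (Strong Consistency).** *Under (A1), $\hat v_n\to0$ almost surely.*

*Proof.* The functions $Z_{nt}=n^{-1}(|\varepsilon_t-h_t|-|\varepsilon_t|)$ are bounded by $C/n$ and are $C/n$-Lipschitz. Lemma 1 gives $\sup_{V_n}|L_n-\Phi_n|=o(n)$ almost surely. Since $L_n(\hat v_n)\le L_n(0)=0$ and $\phi\ge0$, it follows that $\Phi_n(\hat v_n)=o(n)$.

Fix $\delta>0$. By (2) and (A1), $m_\delta=\inf_{|h|\ge\delta}\phi(h)$ is positive. As $|h_t|\le C$,

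$$
\frac1n\sum_{t=1}^n|h_t(\hat v_n)|\le\delta+\frac{C\,\Phi_n(\hat v_n)}{n\,m_\delta}=\delta+o(1).
$$

Since $\delta$ is arbitrary, Lemma 2 gives $\hat v_n\to0$. ∎

**Theorem 2 (Asymptotic Normality).** *Under (A1) and (A2), $\sqrt n\,\hat v_n\xrightarrow{d}\mathcal N\bigl(0,\Sigma^{-1}/(4f(0)^2)\bigr)$.*

*Proof.* Write $u=\sqrt n\,v$, $s_t=\operatorname{sgn}(\varepsilon_t)$ and $W_n=n^{-1/2}\sum_ts_tx_t$. By (A2), the $s_t$ are independent fair signs. The $x_t$ are bounded, so (4) and Lindeberg's theorem give $W_n\xrightarrow{d}\mathcal N(0,\Sigma)$.

**Stochastic term.** Define

$$
R_t(v)=|\varepsilon_t-h_t(v)|-|\varepsilon_t|+s_tx_t^\top v .
$$

This function is $C$-Lipschitz and vanishes at zero. Since $|\varepsilon_t-h|-|\varepsilon_t|=-s_th$ whenever $|\varepsilon_t|>|h|$,

$$
|R_t|\le2|h_t|\,\mathbf 1\{|\varepsilon_t|\le|h_t|\}+|h_t-x_t^\top v| .
$$

Differentiability of $F$ at zero implies $\mathbb P(|\varepsilon_t|\le x)\le Cx$ for all $x\ge0$. Together with (1), this gives $\mathbb ER_t(v)^2\le C\|v\|^3$ on all of $V_n$. The functions $Z_{nt}(v)=R_t(v)/(1+n\|v\|^2)$ therefore satisfy

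$$
|Z_{nt}|\le\frac C{\sqrt n}\,\frac{\|u\|}{1+\|u\|^2}\le\frac C{\sqrt n},\qquad
\sum_t\mathbb EZ_{nt}^2\le\frac C{\sqrt n}\,\frac{\|u\|^3}{(1+\|u\|^2)^2}\le\frac C{\sqrt n}.
$$

They are $Cn^{3/2}$-Lipschitz, because $|R_t|\le Cn$ and the weight $(1+n\|v\|^2)^{-1}\le1$ is $\sqrt n$-Lipschitz. Lemma 1 yields

$$
\sup_{v\in V_n}\frac{|L_n(v)-\Phi_n(v)+W_n^\top u|}{1+\|u\|^2}\longrightarrow0\qquad\text{almost surely.} \tag{6}
$$

**Deterministic term.** By (2) and (A2), $\phi(h)=(f(0)+o(1))h^2$ as $h\to0$. By (1), $h_t^2=(x_t^\top v)^2+O(\|v\|^3)$ uniformly in $t$. Thus (4) gives $\Phi_n(v)=f(0)u^\top\Sigma u+o(\|u\|^2)$ as $n\to\infty$ and $v\to0$. On the event in (6), every sequence $v=v_n\in V_n$ tending to zero consequently satisfies

$$
L_n(v)=f(0)\,u^\top\Sigma u-W_n^\top u+o(1+\|u\|^2). \tag{7}
$$

**Completing the square.** The quadratic in (7) is minimized at $u_n^*=\Sigma^{-1}W_n/(2f(0))$. Lemma 1, applied to the coordinates of $s_tx_t/n$, shows that $v_n^*=u_n^*/\sqrt n\to0$ almost surely. By (A2), the sets $V_n$ contain a fixed neighborhood of zero, so eventually $v_n^*\in V_n$.

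Hence (7) applies to $v_n^*$, and by Theorem 1 it also applies to $\hat v_n$. With $\Delta_n=\sqrt n\,\hat v_n-u_n^*$, we obtain almost surely

$$
0\ge L_n(\hat v_n)-L_n(v_n^*)=f(0)\,\Delta_n^\top\Sigma\Delta_n+o\bigl(1+\|u_n^*\|^2+\|\Delta_n\|^2\bigr).
$$

Since $\Sigma$ is positive definite, $\|\Delta_n\|^2=o(1+\|u_n^*\|^2)$ almost surely. Finally, $u_n^*\xrightarrow{d}\mathcal N\bigl(0,\Sigma^{-1}/(4f(0)^2)\bigr)$. Thus $\Delta_n\to0$ in probability, and $\sqrt n\,\hat v_n$ has the same limit as $u_n^*$. ∎

**Proof of Theorem 3.** Stack the $p$ vectors $v$, and likewise the $p$ vectors $x_t$. Let $h_t$ be the sum of the $p$ signal differences. The derivative bounds, (1) and (2) are unchanged, so only (4) and Lemma 2 need checking.

**The Gram matrix.** For $j\ne l$, the entries of the $(j,l)$ block of $x_tx_t^\top$ are combinations of $(t/n)^ke^{i(\pm\theta_j^0\pm\theta_l^0)t}$. These average to zero by (3). Thus (4) holds with limit $\operatorname{diag}(\Sigma_1,\dots,\Sigma_p)$.

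**Identifiability.** Suppose $n^{-1}\sum_t|h_t(v_n)|\to0$. Multiplying by $e^{-i\theta_j^0t}$, as in Lemma 2, gives for each $j$

$$
\sum_{l=1}^p\frac{c_{l,n}}n\sum_{t\le rn}e^{i(\theta_{l,n}-\theta_j^0)t}\longrightarrow c_j^0r\qquad(0\le r\le1).
$$

Take $r=1$. By (3) and $c_j^0\ne0$, for all large $n$ some fitted frequency lies within $C/n$ of $\theta_j^0$. These $p$ windows are eventually disjoint, so each contains exactly one of the $p$ fitted frequencies. By the ordering, the $j$th window contains $\theta_{j,n}$.

The terms with $l\ne j$ are therefore $O(1/n)$ by (3). This leaves (5) for each component, and the rest of the proof of Lemma 2 gives $v_n\to0$.

The proofs of Theorems 1 and 2 now apply with $d=3p$. ∎
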